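\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title[Exponentially negative Hodge payoffs]{Exponentially negative
  payoffs in the Hodge decomposition of games with restricted
  cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We determine how large the payoffs in the Stern--Tettenhorst Hodge
  decomposition can be when the grand coalition may form only in
  certain orders. For $n$ players, unit edge weights, and games with
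  values in $[0,1]$, no payoff exceeds $2^{n/2}$ in absolute
  value. This is sharp up to a constant factor: even when two players
  share one unit and all others are null, one of the two may be
  charged a constant times $2^{n/2}$, for large $n$. Exponentially
  negative payoffs also occur, in a fixed voting game, when the
  feasible orders are given by a digraph in the sense of
  Khmelnitskaya, Sel\c{c}uk, and Talman. For this game, deciding from
  the digraph whether a designated player's payoff is negative is
  PSPACE-complete.
\end{abstract}

\maketitle

\section{Introduction}

The value of \citet{Shapley} pays each player in a cooperative game an
average of that player's marginal contributions. In a monotone game,
therefore, nobody is charged for taking part, and nobody receives more
than the grand coalition is worth. The same guarantees hold when only
some orders of arrival are feasible and one averages over those, as
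\citet{FK} do for precedence constraints and \citet{KST} do for
digraphs.

\citet{ST} recovered the Shapley value from the Hodge decomposition on
the graph of coalitions. By deleting the infeasible vertices and
edges, they obtained a different solution concept for restricted
cooperation, which we call the \emph{Hodge value}. They showed that it
retains efficiency, linearity, the null-player property, and a form of
symmetry. In their three-player examples its payoffs are nonnegative
and close to the averages over feasible orders, and in one of them,
weighting the edges by vertex degrees removes the difference. It is
natural to ask whether some form of the two guarantees above can be
added to their list of properties.

In this paper, we show that the best general bound is exponential, and
we find its exact order. For every set of feasible orders and every
game with values in $[0,1]$, the unweighted Hodge payoffs are at most
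$2^{n/2}$ in absolute value. Conversely, suppose that two players own
one glove each, the pair is worth $1$, and all other players are
null. For large $n$, there is a set of feasible orders under which one
owner pays the other a constant times $2^{n/2}$. The construction
works simultaneously for all edge weights whose ratios are bounded by
a given constant, and this includes the degree weights.

An arbitrary set of orders may take exponential space to describe, so
one might hope for better behavior in the digraph model, which
\citet{ST} name as an application. We show that, for one fixed voting
game, digraphs already produce payoffs below $-2^{cn}$, where $c>0$ is
an absolute constant. The proof makes the Hodge value count the steps
of a reversible computation. It also shows that the sign of a payoff
is PSPACE-complete to decide. By contrast, the average over feasible
orders in this game can be approximated within the polynomial
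hierarchy.

We note that the closest earlier work is that of \citet{LG}, who
defined a value on regular set systems by Kirchhoff's laws and
observed that it need not be monotone. The electrical description that
we use is theirs in that setting, and \citet{Lim1,Lim2} developed an
equivalent random-walk description on general graphs. Negative values
of the component games at \emph{proper} coalitions already appear in
\citep{ST}. We know of no earlier result on the worst-case growth of
the payoffs at the grand coalition. Our proofs use the standard method
of random paths \citep{LP}, together with the reversible simulations
of \citet{Bennett} and \citet{LMT}.

\section{Preliminaries}

\subsection{Restricted cooperation and component games}

Let $N$ be a set of $n$ players. A \emph{game} is a function $v$ on
coalitions with $v(\emptyset)=0$. The hypercube graph has vertex set
$2^N$ and oriented edges $(S,S\cup\{i\})$ for $i\notin S$. We say that
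such an edge \emph{toggles} $i$. Each order of the players traces a
path from $\emptyset$ to $N$.

\begin{definition}
  An \emph{order graph} is the union $G=(V,E)$ of the paths traced by
  a nonempty set of orders.
\end{definition}

Equivalently, $G$ is a nonempty subgraph of the hypercube in which
every vertex except $\emptyset$ has an edge going down and every
vertex except $N$ has an edge going up. This is how we interpret the
removal of infeasible vertices and edges in \citep{ST}: we keep
exactly those used by some feasible order.

Now let $\Gamma$ be a digraph on $N$. Within a coalition $S$, say that
$j$ \emph{reaches} $i$ if $\Gamma$ has a directed path from $j$ to $i$
using only members of $S$. A player $i\in S$ is \emph{undominated} in
$S$ if $i$ reaches every player who reaches $i$. Following
\citet{KST}, an order is feasible if each player is undominated in the
coalition formed by that player and all earlier ones. We write
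$G_\Gamma$ for the resulting order graph. Every nonempty coalition has
an undominated member. Hence the vertices of $G_\Gamma$ are the
coalitions obtained from $N$ by repeatedly deleting an undominated
player, and its edges are those deletions.

For a function $u$ on $V$, let $\dd u(S,T)=u(T)-u(S)$. Let $\dd_i u$
agree with $\dd u$ on edges toggling $i$ and vanish elsewhere.
Unmarked norms and inner products are those of $\ell^2$ with counting
measure, $\dd^*$ is the corresponding adjoint, and $L=\dd^*\dd$. Given
positive edge weights $w$, let $P_w$ be the projection onto the range
of $\dd$ that is orthogonal for
$\langle f,g\rangle_w=\sum_e w(e)f(e)g(e)$. The \emph{component games}
of \citet{ST} are defined by
\[
  \dd v_{i,w}=P_w\,\dd_i v,\qquad v_{i,w}(\emptyset)=0.
\]
They sum to $v$, and the component of a null player vanishes. The
Hodge value pays $v_{i,w}(N)$ to player $i$. We omit $w$ when
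$w\equiv1$.

\subsection{Currents and the graph Laplacian}
\label{sec:currents}

A \emph{unit flow} is an edge function $\theta$ with
$\dd^*\theta=\delta_N-\delta_\emptyset$. For example, the expected
signed number of crossings of each edge by a random path from
$\emptyset$ to $N$ is a unit flow. The \emph{current} is the unique
unit flow of the form $I=w\,\dd h$. It satisfies $|I|\le1$, and it
minimizes $\sum_e\theta(e)^2/w(e)$ among unit flows
\citep[Chapters~2 and~3]{LP}. In particular,
\begin{equation}
  \label{eq:thomson}
  \|I\|^2\le K\|\theta\|^2
  \quad\text{for every unit flow $\theta$, if }1\le w\le K.
\end{equation}
The current determines the Hodge value, since
\begin{equation}
  \label{eq:payoff}
  v_{i,w}(N)=\langle v_{i,w},\dd^*I\rangle
  =\langle P_w\dd_i v,\dd h\rangle_w=\langle \dd_i v,I\rangle.
\end{equation}

We also use the Poincar\'e inequality
$\lambda\|u-\bar u\|^2\le\|\dd u\|^2$ on a connected graph, where
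$\bar u$ is the mean of $u$ and $\lambda$ is the least positive
eigenvalue of $L$. The following facts are due to \citet{Fiedler}. One
always has $\lambda\ge|V|^{-2}$. For a Cartesian product, $\lambda$ is
the minimum over the factors, so $\lambda=2$ for a hypercube. Deleting
a vertex lowers $\lambda$ by at most $1$.

\section{The worst case over all sets of feasible orders}

\subsection{An upper bound}

The following estimate rests on a tradeoff: an order graph with many
vertices must have small effective resistance between $\emptyset$ and
$N$.

\begin{theorem}
  \label{thm:upper}
  Let $G$ be an order graph with weights $1\le w\le K$, and let $v$ be
  a game with $|\dd v|\le1$ on every edge of $G$. Then
  \[
    \sum_{i\in N}v_{i,w}(N)^2<K2^n.
  \]
\end{theorem}

\begin{proof}
  For each $S\in V$, fix an increasing path in $G$ from $\emptyset$ to
  $N$ through $S$. Choosing $S$ uniformly gives a unit flow
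  $\theta\ge0$. Suppose the path for $S$ uses an edge
  $e=(T,T\cup\{i\})$ with $|T|=k$. Then $S\subset T$ or
  $S\supset T\cup\{i\}$, so $\theta(e)\le(2^k+2^{n-k-1})/|V|$. For
  each $k$, the values of $\theta$ on these edges sum to $1$.
  Therefore,
  \[
    \|\theta\|^2\le\sum_{k=0}^{n-1}\frac{2^k+2^{n-k-1}}{|V|}
    <\frac{2^{n+1}}{|V|}.
  \]
  The edges toggling $i$ form a matching, so there are at most $|V|/2$
  of them. Applying Cauchy--Schwarz to \eqref{eq:payoff} and summing
  over $i$ gives $\sum_i v_{i,w}(N)^2\le\frac12|V|\,\|I\|^2$. The
  result follows from \eqref{eq:thomson}.
\end{proof}

\subsection{A matching example with one pair of gloves}

Let $v(S)=1$ if $\{1,2\}\subset S$, and $v(S)=0$ otherwise. Along the
cycle
\begin{equation}
  \label{eq:square}
  \emptyset\to\{1\}\to\{1,2\}\to\{2\}\to\emptyset,
\end{equation}
player $1$ earns nothing on entering and loses one unit on leaving. We
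construct an order graph in which the current winds around this cycle
exponentially many times. About half of the players count the turns,
using the reflected Gray code, and the others provide parallel routes.

\begin{theorem}
  \label{thm:lower}
  Let $K\ge1$ and $n\ge2^{14}K$. There is an order graph with vertex
  set $2^N$ and minimum degree at least $n/2$ such that, for the game
  above and all weights $1\le w\le K$,
  \[
    v_{1,w}(N)\le-2^{-12}\sqrt{2^n/K}.
  \]
\end{theorem}

\begin{proof}
  Let $m$ be the largest integer with $K4^m\le2^{n-14}$, and put
  $k=n-m-2$. Then $m\ge3$, $k\ge n/2$, and
  $2^m>2^{-8}\sqrt{2^n/K}$. Write $N=\{1,2\}\cup X\cup Z$, where
  $X=\{x_1,\dots,x_m\}$ and $|Z|=k$.

  For $S\subset N$, let $t(S)\in\{0,\dots,2^m-1\}$ be the integer
  whose $j$th lowest binary digit is the parity of
  $|S\cap\{x_j,\dots,x_m\}|$. This integer determines $S\cap X$.
  Toggling $x_j$ flips exactly its $j$ lowest digits, so consecutive
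  integers correspond to adjacent subsets of $X$. Number the four
  sets in \eqref{eq:square} by $0,1,2,3$. Let $a(S)$ be the integer in
  $[t(S),t(S)+3]$ that is congruent modulo $4$ to the number of
  $S\cap\{1,2\}$, and define
  \[
    F(S)=-\Bigl\lfloor\frac{a(S)+1}{4}\Bigr\rfloor,
    \qquad \xi=\dd_1v-\dd F.
  \]
  We have $F(\emptyset)=0$. Since $t(N)\ge2^{m-1}$, we also have
  $F(N)\le-2^{m-3}$.

  The function $\xi$ vanishes on three kinds of edges: those toggling
  a member of $Z$, those toggling a member of $X$ without changing
  $a$, and those toggling $1$ or $2$ while changing $a$ by one. Put
  all of these edges in $G$. Within $2^{\{1,2\}\cup X}$, they join the
  four coalitions with a given $t$ into a path, and they join this
  path to the one for $t+1$. Hence they contain a simple path $\pi$
  from $\emptyset$ to $\{1,2\}\cup X$ in that subcube. Its length is
  less than $2^{m+2}$.

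  Next, list the players with $Z$ first, followed by
  $1,2,x_1,\dots,x_m$. For every $S\ne\emptyset$, add to $G$ the edge
  deleting its first member. For every $S\ne N$, add the edge
  inserting its first nonmember. The result is an order graph with
  minimum degree at least $k$. Each of these two families has
  $2^{m+1}$ edges toggling $1$, $2^m$ edges toggling $2$, and
  $2^{m-j}$ edges toggling $x_j$. On an edge toggling $1$ or $2$, we
  have $|\xi|\le1$. On an edge toggling $x_j$, the change in $a$ is a
  multiple of $4$ of size at most $2^j+2$, so $|\xi|\le2^{j-1}$. Thus,
  on $G$,
  \[
    \|\xi\|^2\le2\Bigl(2^{m+1}+2^m+\sum_{j=1}^m2^{m-j}4^{j-1}\Bigr)
    =4^m+5\cdot2^m\le2\cdot4^m.
  \]

  To bound the current, choose a uniformly random subset $T$ of
  $Z$. Starting at $\emptyset$, add the members of $T$ in random
  order, follow the copy of $\pi$ with $Z$-part $T$, and add the rest
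  of $Z$ in random order. Let $\theta$ be the resulting unit flow. By
  symmetry, the first part uses each of the $k\binom{k-1}{j}$ edges
  between levels $j$ and $j+1$ of $2^Z$ with probability at most
  $1/\bigl(k\binom{k-1}{j}\bigr)$. Its contribution to $\|\theta\|^2$
  is therefore at most $k^{-1}\sum_j\binom{k-1}{j}^{-1}\le3/k$. The
  same holds for the last part, and the middle part contributes at
  most $2^{m+2-k}$. The three parts use disjoint sets of edges, so
  \eqref{eq:thomson} gives
  \[
    \|I\|^2\le\frac{12K}{n}+K2^{2m+4-n}\le2^{-9}.
  \]
  Finally, by \eqref{eq:payoff} and Cauchy--Schwarz,
  \[
    v_{1,w}(N)=F(N)-F(\emptyset)+\langle\xi,I\rangle
    \le-2^{m-3}+2^{m-4}=-2^{m-4}.\qedhere
  \]
\end{proof}

\begin{example}
  The last example of \citep{ST} uses the weights
  $w(S,T)=\deg(S)\deg(T)$. In the graph of Theorem~\ref{thm:lower},
  these lie between $n^2/4$ and $n^2$. Rescaling $w$ does not affect
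  the payoffs, so we may take $K=4$. For $n\ge2^{16}$, player $1$ is
  then charged at least $2^{n/2-13}$. All of this goes to player $2$,
  since the remaining players are null.
\end{example}

\begin{remark}
  Some bound on the weights is necessary in Theorem~\ref{thm:lower}.
  If $w(e)$ is the fraction of feasible orders that use $e$, then $w$
  is itself a unit flow, and $w=w\,\dd h$ for $h(S)=|S|$. Hence $I=w$,
  and the Hodge value is the average over feasible orders.
\end{remark}

\begin{remark}
  \label{rmk:induced}
  Exponential growth persists if we may remove only vertices of the
  hypercube, together with their incident edges. Replace each player
  $i$ by two players $i^-,i^+$, and replace each edge toggling $i$ by
  two edges, adding first $i^-$ and then $i^+$. This subdivision of
  $G$ is an order graph and an induced subgraph of the
  $2n$-dimensional hypercube. With unit weights it carries the same
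  current as $G$, so giving the gloves to $1^+$ and $2^+$ reproduces
  the payoffs.
\end{remark}

\section{Digraph games}

Throughout this section, all edge weights equal $1$. We fix four
players $p,q,c_0,c_1$ and consider the game
\begin{equation}
  \label{eq:game}
  v(S)=
  \begin{cases}
    1&\text{if }p\in S\text{ or }\{q,c_0,c_1\}\subset S,\\
    0&\text{otherwise.}
  \end{cases}
\end{equation}
This is the voting game with quota $3$ and votes $3,1,1,1,0,\dots,0$.
Only the digraph will vary.

\begin{theorem}
  \label{thm:digraph}
  There are absolute constants $c,\varepsilon>0$ such that the Hodge
  value of the game \eqref{eq:game} on $G_\Gamma$ has the following
  properties.
  \begin{enumerate}[label=(\alph*)]
  \item For every sufficiently large $n$, some digraph $\Gamma$ on $n$
    players gives $v_{c_1}(N)\le-2^{cn}$.
  \item Given $\Gamma$, it is PSPACE-complete to decide whether
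    $v_{c_1}(N)<0$. The problem remains hard under the promise that
    $|v_{c_1}(N)|\ge2^{n^\varepsilon}$.
  \end{enumerate}
\end{theorem}

By Theorem~\ref{thm:upper}, part (a) is optimal apart from the value
of $c$. We first deduce the theorem from a simulation result,
Proposition~\ref{prop:simulation}, and then prove that proposition.

\subsection{Reduction to reversible computation}

We describe a computation as a word that is passed around a circle of
registers.

\begin{definition}
  Let $r\ge3$, and let $\Sigma_j$, $j\in\mathbb Z_r$, be disjoint
  finite sets of \emph{symbols}, called \emph{registers}. Each
  register is partitioned into a nonempty list of nonempty
  \emph{cells}. A \emph{word} is a subset of one register with exactly
  one symbol in each cell. Certain pairs of symbols in adjacent
  registers are declared to \emph{conflict}, and two sets are
  \emph{compatible} if there is no conflict between them. These data
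  form a \emph{relay} if the following hold.
  \begin{enumerate}[label=(R\arabic*)]
  \item For each word $W\subset\Sigma_j$, every cell of
    $\Sigma_{j\pm1}$ has at most one symbol compatible with $W$.
  \item Each word $W\subset\Sigma_j$ has an integer time
    $t(W)\equiv j\pmod r$, such that $t(W')=t(W)+1$ whenever
    $W'\subset\Sigma_{j+1}$ is a word compatible with $W$.
  \end{enumerate}
  Two words are \emph{linked} if they are joined by a sequence of
  words in which successive terms are compatible and lie in adjacent
  registers.
\end{definition}

\begin{proposition}
  \label{prop:simulation}
  Consider a relay with $r$ registers and $s$ symbols, and linked
  words $W^0,W^1\subset\Sigma_0$ with $t(W^0)\ne t(W^1)$. There is a
  digraph on $O(r^2s)$ players for which the game \eqref{eq:game}
  satisfies
  \[
    \Bigl|v_{c_1}(N)-\frac{t(W^0)-t(W^1)}{r}\Bigr|\le\frac12.
  \]
  It can be constructed in polynomial time from the cells, the
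  conflicts, and the two words.
\end{proposition}

To obtain relays, let $f$ be a partial map from $\{0,1\}^m$ to
itself. A \emph{table} for $f$ is a register in which each symbol has
an input label and an output label, both partial assignments of the
$m$ bits, subject to three conditions.
\begin{enumerate}[label=(T\arabic*)]
\item Distinct symbols in one cell have contradictory input labels and
  contradictory output labels.
\item In each word, every bit occurs in some input label and in some
  output label.
\item We have $f(x)=y$ if and only if some word has all its input
  labels agreeing with $x$ and all its output labels agreeing with
  $y$.
\end{enumerate}
The word in (T3) is unique by (T1), and we call it the word of $x$.

\begin{example}
  \label{ex:tables}
  We need tables for three kinds of maps.

  A \emph{gate} is a bijection acting on at most three bits and fixing
  the others. Its table has one cell listing the rows of its truth
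  table, and a cell with two symbols copying each remaining bit.

  A \emph{filter} is the identity restricted to a disjoint union of
  subcubes. Its table has a cell copying each bit, and one more cell
  with a symbol for each subcube, both of whose labels describe that
  subcube. The complement of a point is a disjoint union of $m$
  subcubes, according to the first bit that differs.

  Finally, let $m\ge2$, and let $\gamma$ generate the multiplicative
  group of $\mathbb F_{2^m}$. In the basis
  $1,\gamma,\dots,\gamma^{m-1}$, multiplication by $\gamma$ has the
  form $y_0=x_{m-1}$ and $y_k=x_{k-1}+a_kx_{m-1}$ for $1\le k<m$. Its
  table has one cell for each such $k$, listing the four rows of the
  bijection $(x_{k-1},x_{m-1})\mapsto(y_k,y_0)$.
\end{example}

\begin{lemma}
  \label{lem:tables}
  Let $\Sigma_0,\dots,\Sigma_{r-1}$ be tables for $f_0,\dots,f_{r-1}$,
  where $r\ge3$. Let a symbol of $\Sigma_j$ conflict with a symbol of
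  $\Sigma_{j+1}$ when the output label of the first contradicts the
  input label of the second. If $f_{r-1}\circ\dots\circ f_0$ has no
  periodic point, then these data form a relay.
\end{lemma}

\begin{proof}
  Given a word $W\subset\Sigma_j$, use (T2) to choose a value for each
  bit from one of its output labels. The input label of any compatible
  symbol of $\Sigma_{j+1}$ agrees with the resulting string. By (T1),
  each cell has at most one such symbol. The argument for
  $\Sigma_{j-1}$ is the same, which proves (R1).

  Each word thus has at most one compatible word in each adjacent
  register, so the words form disjoint directed paths and cycles. If
  $W'$ follows $W$, then (T2) forces the output labels of $W$ and the
  input labels of $W'$ to describe one and the same string. By (T3), a
  cycle would give a periodic point. Hence there are only paths, and
  numbering the words along each path gives (R2).
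\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digraph}, given
  Proposition~\ref{prop:simulation}]
  For (a), let $f_0$ be the filter on
  $\mathbb F_{2^m}\setminus\{0\}$, let $f_1$ be multiplication by
  $\gamma$, and let $f_2$ be the filter on
  $\mathbb F_{2^m}\setminus\{1\}$. The composition has no periodic
  point, so we obtain a relay with $r=3$ and $s\le10m$. Let
  $W^0,W^1\subset\Sigma_0$ be the words of $1$ and $\gamma^{2^m-2}$.
  They are linked, and $t(W^1)-t(W^0)=3(2^m-2)$. This gives a digraph
  on $O(m)$ players with $v_{c_1}(N)\le-2^m+\frac52$. To reach every
  large $n$, add isolated null players. Each one replaces $G_\Gamma$
  by its product with an edge. Summing the new current over the two
  copies of $G_\Gamma$ gives the old current, so the payoff is
  unchanged.

  For hardness in (b), fix a deterministic polynomial-space machine
  deciding a PSPACE-complete language. Given an input, join each
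  configuration within the space bound to its successor. This graph
  has bounded degree, and the component of the initial configuration
  is a tree with exactly one halting configuration. We may assume that
  the tree has an edge. Encode ordered pairs of adjacent
  configurations by strings of length $\ell\ge2$, where $\ell$ is
  polynomial in the input length and at least that length. As in
  \citep{LMT}, send $(a,b)$ to $(b,a')$, where $a'$ follows $a$ in the
  cyclic lexicographic order of the neighbors of $b$, and fix all
  other strings. The ordered edges of a tree form a single orbit of
  this permutation. Append a counter modulo $2^{\ell+1}$ that advances
  whenever $b$ is accepting. We obtain a permutation $g$ and a
  starting string $y_0$ such that the counter in $g^{2^\ell}(y_0)$ is
  nonzero if and only if the input is accepted.

  Put $T=2^{\ell+1}$. Define a permutation $f$ of triples $(k,y,e)$,
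  with $0\le k<T$ and $e\in\mathbb Z_4$, in three steps. First, if
  $k=T/2$, add $1$ to $e$ when the counter in $y$ is nonzero, and add
  $-1$ when it is zero. Next, apply $g$ to $y$ if $k<T/2$, and apply
  $g^{-1}$ otherwise. Finally, increase $k$ by $1$ modulo $T$. Writing
  $x^e=(0,y_0,e)$, we have $f^T(x^e)=x^{e+1}$ for an accepted input
  and $f^T(x^e)=x^{e-1}$ for a rejected one.

  Both $f$ and $f^{-1}$ are computable in polynomial time. By
  \citep{Bennett,Toffoli}, we can therefore construct in polynomial
  time a sequence of gates $f_1,\dots,f_{r-1}$ whose composition sends
  $(x,0)$ to $(f(x),0)$, where $0$ is a string of auxiliary bits. Let
  $f_0$ be the filter that requires the auxiliary bits to vanish and
  requires either $k\ne0$ or $x\in\{x^0,x^1\}$. Its domain is a
  disjoint union of polynomially many subcubes. A periodic orbit of
  the whole composition would pass through $k=0$, hence through $x^0$
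  or $x^1$, and hence through $x^2$, which the filter excludes. So
  Lemma~\ref{lem:tables} applies. Take $W^0,W^1$ to be the words of
  $(x^0,0)$ and $(x^1,0)$, which are linked in either case. The payoff
  is within $\frac12$ of $-T$ if the input is accepted, and within
  $\frac12$ of $T$ otherwise. The number of players is polynomial in
  $\ell$, so the promise holds for a suitable $\varepsilon$.

  For membership in PSPACE, apply Cramer's rule to
  $Lv_{c_1}=\dd^*\dd_{c_1}v$ with $v_{c_1}(\emptyset)=0$. The payoff
  is a ratio of determinants of exponentially large integer matrices,
  whose entries are computable in polynomial space. Integer
  determinants are computable in space polylogarithmic in the size of
  the matrix's description \citep{Berkowitz,Borodin}, which is
  polynomial in $n$.
\end{proof}

\begin{remark}
  \citet{ST} point out that solving their linear system is faster than
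  enumerating all orders. Measured against the size of the digraph,
  however, the comparison is different. For the game \eqref{eq:game},
  the value of \citet{KST} is a ratio of two \#P functions, so it can
  be approximated within a factor of $2$ in the polynomial hierarchy
  \citep{Stockmeyer}. The Hodge value admits no such approximation
  unless that hierarchy equals PSPACE.
\end{remark}

\subsection{The digraph of a relay}

We now construct the digraph of Proposition~\ref{prop:simulation}. The
intended route through $G_\Gamma$ holds a word fixed in one register,
fills the next register with the following word, fixes that word, and
erases the first. Shortcuts cannot be forbidden, since every vertex
lies on a path of length $n$ from $\emptyset$ to $N$. Instead, we
arrange for the intended edges to outnumber them exponentially.

Let $\Sigma=\bigcup_j\Sigma_j$, let $M\ge s$ be an integer to be
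chosen later, and put $z=(2r+3)M$. An arrow between two sets denotes
all arcs from the first to the second. There are three groups of
players.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Rings.} Ring $j$ consists of the symbols of $\Sigma_j$, a
  \emph{lock} $c_j$, and two \emph{blocks} $A_j,B_j$ of $2z$ players
  each, called \emph{anchors}. Its arcs are
  \[
    c_j\to A_j\to\text{first cell}\to\dots\to\text{last cell}
    \to B_j\to c_j.
  \]
  Conflicting symbols are joined by arcs in both directions.

\item \emph{Reservoirs.} For $j\in\mathbb Z_r$, $j'=j\pm1$, and
  $i\in\{0,1\}$, define
  \[
    T_{jj'}=\{c_j\}\cup
    \bigl(\Sigma\setminus(\Sigma_j\cup\Sigma_{j'})\bigr),
    \qquad T_i=\{c_0\}\cup(\Sigma\setminus W^i).
  \]
  Add sets $Z_{jj'}$ and $Z_0$ of size $M$, a set $Z_1$ of size $2M$,
  and arcs $T_{jj'}\to Z_{jj'}$ and $T_i\to Z_i$. These reservoirs
  contain $z$ players in total.

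\item \emph{Switch.} Let $N'$ be the set of players introduced so far,
  and put $D=20|N'|$. Add $p,q$, and sets $Y_0,Y_1,Y_2$ of size $D$,
  with arcs
  \[
    Y_0\to p\to Y_1\to q\to Y_2,\qquad p\to Z_1.
  \]
\end{enumerate}
The total number of players is $n=O(r^2M)$. Let $H_1$ be the order
graph of the subdigraph induced by $N'$, and let $H_0$ be the subgraph
of $H_1$ induced by the vertices containing $Z_1$. Both are connected,
since every vertex has an increasing path to $N'$. We study these two
graphs first and return to the switch in Section~\ref{sec:switch}.

Two subsets of $N'$ belong to the same \emph{class} if they agree
outside the anchors and meet the same blocks. Anchors in a block have
identical in-neighbors and identical out-neighbors. Hence, whether a
member of a coalition is undominated depends only on that member and
on the class of the coalition. A coalition is \emph{intact} if it
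meets every block. Its \emph{skeleton} is its set of symbols and
locks, and a skeleton is \emph{feasible} if it is the skeleton of an
intact vertex of $H_1$.

\begin{lemma}
  \label{lem:structure}
  The following hold.
  \begin{enumerate}[label=(\alph*)]
  \item If a class contains a vertex of $H_1$, then all its members
    are vertices. They are joined to distinct members of the class of
    $N'$ by disjoint paths of length at most $n$.
  \item If a feasible skeleton lacks $c_j$, then it meets $\Sigma_j$.
    If it also contains no conflict, then it meets every cell of
    $\Sigma_j$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  In the class of $N'$, every ring is strongly connected and arcs
  between rings come in opposite pairs. All anchors are therefore
  undominated, and the whole class consists of vertices. Now fix a
  sequence of deletions leading to a vertex $S$. Retain only the
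  deletions of non-anchors and those that empty a block. For $S'$ in
  the class of $S$, start with $S'$ together with all players in the
  retained sequence, and perform that sequence. Each deletion takes
  place in the same class as before, so it is allowed. The paths for
  different $S'$ differ in the blocks met by $S$, which they never
  change. This proves (a).

  For (b), consider deletions leading to an intact vertex without
  $c_j$. When $c_j$ was deleted, it was reached from $B_j$, so there
  was a path from $c_j$ through $A_j$ to $B_j$. From then on $A_j$ has
  no incoming arcs, and every other player reached from $A_j$ is
  dominated. Thus a path from $A_j$ to $B_j$ survives. It enters the
  first cell of $\Sigma_j$, and in the absence of conflicts it must
  pass through every cell.
\end{proof}

Let $\Omega$ be the collection of sets of anchors that meet every
block. Each intact class has $|\Omega|$ members, and each other class
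has at most $2^{1-2z}|\Omega|$. There are at most $\Lambda2^z$
classes, where $\Lambda=2^{s+3r}$, and at most $\Lambda$ skeletons.

Reservoir players have no outgoing arcs. They do not affect the status
of anyone else, and they are undominated exactly when the
corresponding set $T_{jj'}$ or $T_i$ has been deleted entirely. For a
skeleton $\sigma$, let $Q_\sigma$ be the hypercube of subsets of the
reservoir players who are released in this way. The intact vertices of
$H_1$ are then the triples
\[
  (\sigma,\eta,\zeta),\qquad
  \sigma\text{ feasible},\quad\eta\in\Omega,\quad\zeta\in Q_\sigma,
\]
where $\zeta$ is the set of deleted reservoir players.

A \emph{move} is a pair $(\sigma\setminus\{i\},\sigma)$, where
$\sigma$ is feasible and $i\in\sigma$ is undominated in the intact
coalitions with that skeleton. It gives one edge of $H_1$ for each
element of $\Omega\times Q_\sigma$. Call the move \emph{wide} if
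$\sigma$ is disjoint from some $T_{jj'}$, in which case
$|Q_\sigma|\ge2^M$. For every other move $|Q_\sigma|=1$, since both
$T_0$ and $T_1$ contain $T_{01}$.

Let $C$ be the set of locks. For a word $W\subset\Sigma_j$, put
$\sigma(W)=W\cup(C\setminus\{c_j\})$, and write
$\sigma^i=\sigma(W^i)$.

\begin{lemma}
  \label{lem:route}
  The skeletons $\sigma^0$ and $\sigma^1$ are feasible and are joined
  by a sequence of wide moves. For each ring, this sequence visits a
  skeleton at which the ring is strongly connected and has no incoming
  arcs from outside.
\end{lemma}

\begin{proof}
  Let $W\subset\Sigma_j$ and $W'\subset\Sigma_{j'}$ be compatible
  words, with $j'=j\pm1$. We claim that $\sigma^*=W\cup W'\cup C$ is
  feasible. Starting from $N'$, delete symbols until each register
  holds a single word, with $W$ and $W'$ among these words. Then empty
  the other registers one at a time, each in the order of its cells.
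  At every step, the symbol being deleted reaches all that remains of
  its own ring, and every other ring that still has symbols is
  strongly connected. Since arcs between rings come in opposite pairs,
  this symbol is undominated, which proves the claim.

  At $\sigma^*$ there are no arcs between rings, and rings $j,j'$ are
  strongly connected. So $\sigma^*\setminus\{c_j\}$ is feasible, and
  ring $j'$ has the required property there. From this skeleton we may
  delete $c_{j'}$, or we may delete $W'$ in the order of its cells to
  reach $\sigma(W)$. All these moves avoid $T_{jj'}$ and are wide.
  Exchanging the roles of the two words, we obtain wide moves
  connecting
  \[
    \sigma(W),\quad\sigma^*\setminus\{c_j\},\quad
    \sigma^*\setminus\{c_j,c_{j'}\},\quad
    \sigma^*\setminus\{c_{j'}\},\quad\sigma(W').
  \]
  Apply this along a sequence linking $W^0$ to $W^1$. Since their
  times differ by a nonzero multiple of $r$, the sequence visits every
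  register.
\end{proof}

Let $\omega$ equal $1$ on edges, or moves, that toggle $c_1$ while
$c_0$ is present, and let it vanish elsewhere. This is the marginal
contribution of $c_1$ in \eqref{eq:game} when $q$ is present and $p$
is absent. The next lemma shows that $\omega$ counts trips around the
circle of registers. It covers all wide moves, including those off the
intended route.

\begin{lemma}
  \label{lem:exact}
  There is a function $F$ on feasible skeletons such that
  $|F|\le\Lambda$, $\dd F=\omega$ on every wide move, and
  \[
    F(\sigma^0)-F(\sigma^1)=\bigl(t(W^0)-t(W^1)\bigr)/r.
  \]
\end{lemma}

\begin{proof}
  If $\sigma$ contains a conflict, put $F(\sigma)=1$ when $\sigma$
  contains $c_1$ and meets $\Sigma_2$, and $F(\sigma)=0$ otherwise. If
  $\sigma$ has no conflict, call a word $W$ \emph{held} when
  $W=\sigma\cap\Sigma_j$ and $c_j\notin\sigma$ for some $j$. Put
  $F(\sigma)=\lfloor(t-2)/r\rfloor$, where $t$ is the least time of a
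  held word, and put $F(\sigma)=0$ if no word is held.

  Consider a move $(\sigma\setminus\{i\},\sigma)$ with
  $\sigma\cap T_{jj'}=\emptyset$. Both ends lack $c_j$ and have all
  their symbols in $\Sigma_j\cup\Sigma_{j'}$. By
  Lemma~\ref{lem:structure}(b), both contain every lock other than
  $c_j,c_{j'}$. Thus $i$ is a symbol or $c_{j'}$, and $\omega=1$
  exactly when $i=c_{j'}$ and $(j,j')=(2,1)$.

  If the lower end contains a conflict, then so does the upper end,
  and both meet exactly the registers $j,j'$. The first definition of
  $F$ then gives $\dd F=\omega$.

  Suppose instead that the lower end has no conflict, so that it meets
  every cell of each register whose lock it lacks. If $i$ is a symbol,
  it can neither belong to such a register nor conflict with a symbol
  present in one. Otherwise, $i$ would be reached from a block with no
  incoming arcs and would be dominated. Hence $\sigma$ has no
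  conflict, the two ends hold the same words, and $\dd F=0=\omega$.

  It remains to consider $i=c_{j'}$ with no conflict. The lower end
  meets every cell of both registers. By (R1), applied in both
  directions, its symbols form exactly two compatible words
  $W\subset\Sigma_j$ and $W'\subset\Sigma_{j'}$. The lower end holds
  both words, and the upper end holds only $W$. If $j'=j+1$, then
  $\dd F=0$ by (R2). If $j'=j-1$, then
  \[
    \dd F=\Bigl\lfloor\frac{t(W)-2}{r}\Bigr\rfloor
    -\Bigl\lfloor\frac{t(W)-3}{r}\Bigr\rfloor,
  \]
  which is $1$ for $j=2$ and $0$ otherwise. So again $\dd F=\omega$.

  The formula for $F(\sigma^0)-F(\sigma^1)$ follows from the
  definition. Finally, shift $F$ by a constant on each component of
  the graph of wide moves, so that it vanishes somewhere in that
  component. This gives $|F|\le\Lambda$, and it preserves the formula
  by Lemma~\ref{lem:route}.
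\end{proof}

\subsection{The Hodge decomposition of the marginal contribution}

Choose a function $\Phi$ on the vertices of $H_1$ with
$\dd\Phi=P\omega$, where $P$ is the unweighted projection on $H_1$. We
show that $\Phi$ is nearly constant on most of $H_0$ and nearly
constant on most of $H_1$, with constants that differ by
$F(\sigma^0)-F(\sigma^1)$. We write $a\lesssim b$ to mean
$a\le(n\Lambda)^{O(1)}b$, with an absolute constant in the exponent.

\begin{lemma}
  \label{lem:mean}
  There is a number $\kappa$ such that, for $i=0,1$,
  \[
    \frac{1}{|V(H_i)|}\sum_{x\in V(H_i)}
    \bigl|\Phi(x)-F(\sigma^i)-\kappa\bigr|\lesssim2^{-M/2}.
  \]
\end{lemma}

\begin{proof}
  Regard $F$ as a function on intact vertices, extend it by zero to
  the other vertices, and put $\Psi=\Phi-F$. By
  Lemma~\ref{lem:exact}, $\omega-\dd F$ is supported on edges that
  arise from non-wide moves or have a non-intact end. There are
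  $\lesssim|\Omega|$ edges of either kind. Since
  $\dd\Psi=P(\omega-\dd F)$, we have
  \[
    \mathcal E\coloneqq\|\dd\Psi\|\lesssim|\Omega|^{1/2}.
  \]

  We first estimate $\Psi$ along the intended route. Let
  $f_\sigma(\eta)$ be the mean of $\Psi(\sigma,\eta,\cdot)$ over
  $Q_\sigma$. The Poincar\'e inequality on this hypercube gives
  \begin{equation}
    \label{eq:fiber}
    \sum_{\eta\in\Omega}\sum_{\zeta\in Q_\sigma}
    \bigl(\Psi(\sigma,\eta,\zeta)-f_\sigma(\eta)\bigr)^2
    \le\mathcal E^2.
  \end{equation}
  For a wide move $(\sigma',\sigma)$, we have
  $Q_\sigma\subset Q_{\sigma'}$. Using \eqref{eq:fiber} at both ends
  and the triangle inequality in $\ell^2(\Omega\times Q_\sigma)$, we
  get $2^{M/2}\|f_\sigma-f_{\sigma'}\|\le3\mathcal E$. Consequently,
  \begin{equation}
    \label{eq:transport}
    \|f_\sigma-f_{\sigma^0}\|\le3\Lambda2^{-M/2}\mathcal E
  \end{equation}
  whenever $\sigma$ is connected to $\sigma^0$ by wide moves.

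  View $\Omega$ as the Cartesian product of $2r$ hypercubes, each with
  one vertex deleted. By Section~\ref{sec:currents}, this graph has
  $\lambda\ge1$. Given a ring, take the skeleton $\sigma$ provided by
  Lemma~\ref{lem:route}. The anchors of that ring are undominated
  there, so each edge of $\Omega$ toggling one of them gives an edge
  of $H_1$ for every $\zeta\in Q_\sigma$. Since $|Q_\sigma|\ge2^M$,
  averaging over $\zeta$ shows that $\dd f_\sigma$ has norm at most
  $2^{-M/2}\mathcal E$ on these edges of $\Omega$. The operator $\dd$
  on $\Omega$ has norm at most $\sqrt{2n}$. Using
  \eqref{eq:transport} and summing over the rings, we obtain
  $\|\dd f_{\sigma^0}\|\lesssim2^{-M/2}\mathcal E$. Let $\kappa$ be
  the mean of $f_{\sigma^0}$. The Poincar\'e inequality and
  \eqref{eq:transport} now give
  \begin{equation}
    \label{eq:constant}
    \|f_{\sigma^i}-\kappa\|\lesssim2^{-M/2}\mathcal E,\qquad i=0,1.
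  \end{equation}

  Let $X_i\subset V(H_i)$ consist of the intact vertices with skeleton
  $\sigma^i$. The reservoirs released there are $Z_{0,1}$, $Z_{0,-1}$,
  and $Z_i$, so $|X_i|=2^{(3+i)M}|\Omega|$. By \eqref{eq:fiber} and
  \eqref{eq:constant}, $\sum_{X_i}(\Psi-\kappa)^2\lesssim2^{-M}|X_i|$.
  By Cauchy--Schwarz, $X_i$ contributes $\lesssim2^{-M/2}|X_i|$ to the
  sum in the lemma.

  It remains to bound the other vertices. By \eqref{eq:fiber} and
  \eqref{eq:constant}, $\Psi-\kappa$ has norm $\lesssim\mathcal E$ on
  the class $\{(\sigma^0,\eta,\emptyset):\eta\in\Omega\}$. The
  disjoint paths in Lemma~\ref{lem:structure}(a) transfer this bound
  first to the class of $N'$, which has the same size, and then to
  every class. Each transfer costs at most $\sqrt n\,\mathcal E$.
  Since $|F|\le\Lambda$, every class $\mathcal C$ of vertices
  satisfies
  \begin{equation}
    \label{eq:class}
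    \sum_{x\in\mathcal C}\bigl|\Phi(x)-F(\sigma^i)-\kappa\bigr|
    \lesssim\bigl(|\mathcal C|\,|\Omega|\bigr)^{1/2}.
  \end{equation}
  There are at most $\Lambda2^z$ non-intact classes, each of size at
  most $2^{1-2z}|\Omega|$, so together they contribute
  $\lesssim|\Omega|$.

  By Lemma~\ref{lem:structure}(b), the only feasible skeleton disjoint
  from $T_i$ is $\sigma^i$. Moreover, a feasible skeleton disjoint
  from $T_{jj'}$ meets either register $j$ alone or exactly the
  registers $j,j'$, so it is disjoint from at most two of these
  sets. Every feasible skeleton other than $\sigma^i$ therefore
  accounts for at most $2^{(2+i)M}$ intact classes of $H_i$. (For
  $i=0$, recall that no member of $Z_1$ is deleted in $H_0$.) By
  \eqref{eq:class}, these classes contribute $\lesssim2^{-M}|X_i|$ in
  total. Dividing by $|V(H_i)|\ge|X_i|$ completes the proof.
\end{proof}

\subsection{The current through the switch}
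\label{sec:switch}

The players of the switch must be deleted in the order
$Y_0,p,Y_1,q,Y_2$, and no member of $Z_1$ can be deleted before
$p$. Thus $G_\Gamma$ consists of three Cartesian products,
\[
  H_0\mathbin{\square}2^{Y_0},\qquad
  H_1\mathbin{\square}2^{Y_1},\qquad
  H_1\mathbin{\square}2^{Y_2},
\]
joined by two matchings. For $x\in V(H_0)$, an edge toggling $p$ joins
$(x,\emptyset)$ in the first product to $(x,Y_1)$ in the second. For
$x\in V(H_1)$, an edge toggling $q$ joins $(x,\emptyset)$ in the
second product to $(x,Y_2)$ in the third. Let $I=\dd h$ be the current
on $G_\Gamma$, and let $\mu_0(x)$ and $\mu_1(x)$ be its values on
these two matchings. Each matching is a cut separating $\emptyset$
from $N$, so $\sum_x\mu_i(x)=1$. The purpose of the large hypercubes
is to spread out the current before it crosses these cuts.

\begin{lemma}
  \label{lem:spread}
  For $i=0,1$, we have $\|\mu_i\|_\infty\le3/|V(H_i)|$.
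\end{lemma}

\begin{proof}
  Put $\rho=2^{|N'|}$. Consider any of the three products, with first
  factor $H$. Let $o$ be the top or bottom vertex of its second
  factor, and let $o'$ be the opposite vertex. The Laplacian of this
  product, applied to the restriction of $h$, equals
  $\alpha\otimes\delta_o+\beta\otimes\delta_{o'}$. Up to sign, each of
  $\alpha,\beta$ is a unit point mass or one of the $\mu_i$, extended
  by zero if necessary. In particular, both are bounded by $1$. The
  heat kernel of the $D$-dimensional hypercube from $o$ to $o$ or $o'$
  is $k^\pm_\tau=\bigl((1\pm e^{-2\tau})/2\bigr)^D$, respectively.
  Subtracting the mean over $H$ and inverting the Laplacian gives
  \[
    h(\cdot,o)=\text{constant}+\int_0^\infty e^{-\tau L_H}
    \bigl(k^+_\tau(\alpha-\bar\alpha)
    +k^-_\tau(\beta-\bar\beta)\bigr)\,d\tau.
  \]

  For $0\le\tau\le1$, convexity gives $k^+_\tau\le e^{-2D\tau/5}$, so
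  $\int_0^1k^+_\tau\,d\tau\le\frac18$. The operator $e^{-\tau L_H}$
  fixes constants and is a contraction on $\ell^\infty$. The
  $\alpha$-term over $[0,1]$ is therefore within
  $\frac18\|\alpha\|_\infty$ of a constant. In all remaining terms,
  the hypercube kernel is at most $(3/5)^D\le\rho^{-14}$. Since
  $\lambda\ge\rho^{-2}$ on $H$ and
  $\|\alpha\|,\|\beta\|\le\rho^{1/2}$, those terms contribute at most
  $2\rho^{-14}\rho^{5/2}\le1/(8\rho)$. So $h(\cdot,o)$ is uniformly
  within $\frac18(\|\alpha\|_\infty+\rho^{-1})$ of a constant.

  Apply this on both sides of the matching that carries $\mu_i$. It
  follows that $\mu_i$ is within
  $\frac14(\|\mu_i\|_\infty+\rho^{-1})$ of a constant, and hence
  within twice that amount of its mean $1/|V(H_i)|$. Rearranging gives
  $\|\mu_i\|_\infty\le2/|V(H_i)|+\rho^{-1}\le3/|V(H_i)|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simulation}]
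  For the game \eqref{eq:game}, $\dd_{c_1}v$ equals $\omega$ on each
  copy of $H_1$ in the middle product, and it vanishes elsewhere. Put
  $g(x)=\sum_{y\subset Y_1}h(x,y)$, with the sum taken in that
  product. Then $L_{H_1}g=\mu_0-\mu_1$, so \eqref{eq:payoff} gives
  \[
    v_{c_1}(N)=\langle\omega,\dd g\rangle
    =\langle\dd\Phi,\dd g\rangle=\langle\Phi,\mu_0-\mu_1\rangle.
  \]
  Since $\mu_i$ has total mass $1$, Lemmas~\ref{lem:mean}
  and~\ref{lem:spread} imply
  $|\langle\Phi,\mu_i\rangle-F(\sigma^i)-\kappa|\lesssim2^{-M/2}$. By
  Lemma~\ref{lem:exact},
  \[
    \Bigl|v_{c_1}(N)-\frac{t(W^0)-t(W^1)}{r}\Bigr|
    \le(n\Lambda)^{O(1)}2^{-M/2}.
  \]
  As $r\le s$, we have $\Lambda\le16^s$ and $n=O(s^2M)$. Taking $M$ to
  be a sufficiently large absolute multiple of $s$ makes the right
  side at most $\frac12$ and gives $n=O(r^2s)$. The arcs were listed
  explicitly in terms of the cells, the conflicts, and $W^0,W^1$, so
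  the construction takes polynomial time.
\end{proof}

\section{Conclusion}

We have shown that, over all sets of feasible orders and all games
with values in $[0,1]$, the largest absolute Hodge payoff has order
exactly $2^{n/2}$. One pair of gloves attains this order, and edge
weights of bounded ratio do not change it. The algebraic properties
established by \citet{ST} for restricted cooperation therefore cannot
be supplemented by nonnegativity, or by any subexponential bound on
what a player may be charged.

For digraph games with unit edge weights, we have shown that payoffs
can still be exponentially negative and that their sign is
PSPACE-complete to decide. We have not determined the best exponent in
that model: our bounds are $2^{cn}$ and $2^{n/2}$, with $c$ small. For
order graphs that are induced subgraphs of the hypercube,
Theorem~\ref{thm:upper} and Remark~\ref{rmk:induced} place the order
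of growth between $2^{n/4}$ and $2^{n/2}$. Our lower bounds do not
address the narrower class of regular set systems studied by
\citet{LG}.

\end{document}
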